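# The Distribution Free Inventory Problem over an Infinite Horizon: An Asymptotically Minimax Rule for Supply Networks

Claude

*Autonomous unpublished manuscript*

We extend Scarf's mean–variance ordering rule to uncapacitated supply networks operated over an infinite horizon. The network may have any acyclic bill of materials, constant lead times, fixed ordering costs and emergency supply modes. Demands are non-negative, i.i.d. over time and independent across products, and only their means and variances are known. We prove that, as holding costs become small relative to the other costs, the minimax average cost over all policies is given to leading order by a deterministic problem involving one demand shock at a time. Without fixed costs this problem is a convex program. We solve it in closed form for serial systems without fixed costs, and for a single item with a fixed cost, where an explicit $(s,S)$ rule is asymptotically minimax. In these two cases we also bound the minimax cost from both sides at finite costs, under Scarf's condition on the coefficient of variation.

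*Key words:* inventory, distribution free, multi-echelon, safety stock, $(s,S)$ policy

## INTRODUCTION

A supply network must decide how much stock to hold, where to hold it and how often to replenish it. Stock near the customer is expensive but available at once, while stock upstream is cheaper and can be shared, but arrives late. Even with known demand distributions, optimal policies are known only for special networks, such as the serial system of Clark and Scarf [1]. Often the planner has just a mean and a variance for each product.

For one item and one period, Scarf [2] found the best order against the worst distribution with these two moments. Gallego and Moon [3] shortened his proof and extended the rule to recourse, fixed costs, random yields and several products, always within one selling period. They closed by proposing the study of $(s,S)$ policies over an infinite horizon with the same information.

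Gallego [4] later obtained a closed form distribution free upper bound for continuous review $(Q,r)$ policies. Gallego and Zipkin [5] and Gallego, Özer and Zipkin [6] bounded the costs of serial and distribution systems by splitting them into single-stage problems, to which Scarf's bound applies. Gallego and Özer [7] gave a closed form approximate bound for serial systems. We know of no earlier result that identifies the infinite horizon mean–variance minimax cost of a multi-echelon system, even to leading order.

The purpose of this paper is to identify that cost for general networks when shortages are expensive. The recipe is to compute, by linear programming, the cost of meeting one unexpected demand of size $y$, divide by $y^2$, maximize over $y$, and multiply by the variance. Adding this charge to the deterministic lot sizing problem gives the minimax cost to leading order (Theorem 1). A policy that never estimates the distribution attains this value, and against the worst distribution no policy does better to leading order, even if it is told the distribution. Behind the result is the single big jump principle familiar from heavy-tailed random walks [8]. The heavy-tailed character of Scarf's one-period model was noted by Das, Dhara and Natarajan [9].

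We first prove the general theorem and then reduce it to a convex program when there are no fixed costs. Next we treat serial systems without fixed costs, where the value is $\sigma(2bA)^{1/2}$ and $A$ is the area under a convex hull (Theorem 2). There the relative error is bounded independently of the number of stages and of the lead times. Finally we answer the $(s,S)$ question of [3] up to an explicit error (Theorem 3). The lower bounds in these two theorems require Scarf's condition $b/h\ge(\sigma/\mu)^2$.

Other related work concerns finite horizon minimax models [10], martingale demand [11], one-period networks [12], and safety stock placement under bounded demand [13].

## SCARF'S RULE FOR A NETWORK

There are finitely many items $i$. Some of them, the *products* $j$, face demand. Stock is obtained through finitely many *activities* $k$. One unit of activity $k$ consumes a fixed non-negative vector of items and yields one unit of one item $L_k$ periods later. The data are as follows.

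| Symbol | Meaning |
|---|---|
| $h_i>0$ | holding cost per unit on hand per period |
| $b_j>0$ | backlog cost per unit per period |
| $\mu_j,\sigma_j>0$ | mean and standard deviation of one period's demand |
| $L_k\ge0$ | integer lead time |
| $K_k\ge0$ | fixed cost in each period in which activity $k$ is started |
| $e_k\ge0$ | premium per unit of activity $k$ |

Each item $i$ has one *regular* activity, also indexed by $i$, with $e_i=0$. The regular activities form an acyclic bill of materials, and a purchase is an activity without inputs. All other activities are *emergency* activities and have $e_k>0$. They can represent expediting, transshipment, substitution, or the second purchase of [3].

Put $\mu_i=0$ if $i$ is not a product. Let $\Gamma v$ be the net change in stock from running the regular activities at levels $v$. Acyclicity gives $\Gamma^{-1}\ge0$. We assume that every item is needed in regular operation, that is, every coordinate of $\Gamma^{-1}\mu$ is positive.

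Let $T\ge1$ be an integer bounding the total lead time along every path of the bill of materials. Any vector of items can then be *made to order*: it is obtained $T$ periods from now by regular activities timed backwards from that date, with no stock held and a bounded number of set-ups.

In period $t=1,2,\dots$ the demand $D(t)$ is observed, activities are started, and deliveries are made. Stock on hand must remain non-negative, and undelivered demand is backlogged. Costs are charged on the remaining stock $I(t)$ and backlog $B(t)$. A policy $\pi$ may use the whole history and may randomize. It also chooses a deterministic initial stock and work in process.

Let $\mathcal F$ be the class of laws under which the $D_j(t)$ are non-negative, mutually independent, identically distributed in $t$, and have the given means and variances. Let $c(\pi,F)$ be the upper limit of the expected average cost per period, and put

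$$\underline V=\sup_{F\in\mathcal F}\inf_\pi c(\pi,F)\ \le\ \overline V=\inf_\pi\sup_{F\in\mathcal F}c(\pi,F).$$

The deterministic problem has two ingredients. The first is the cost of a shock. Suppose that the stock is $z\ge0$, nothing is in process, and the only demand is $y$ units of product $j$ in period 0. Ignoring holding and fixed costs, the cheapest response costs

$$R_j(y,z)=\min\sum_{t=0}^{T-1}\big\{e\cdot u(t)+b_j\,(y-q(t))\big\}.\tag{1}$$

The minimum is over activity levels $u(t)\ge0$ and cumulative deliveries $0\le q(0)\le\dots\le q(T-1)\le y$ that keep all stocks non-negative. This is a linear program, so $R_j$ is a maximum of finitely many linear functions of $(y,z)$. It is non-decreasing in $y$ and non-increasing in $z$, and

$$0\le R_j(y,z)\le b_jT\,(y-z_j)^+.\tag{2}$$

The second ingredient is deterministic lot sizing without lead times. A *schedule* of length $\tau>0$ is a non-negative stock path $z(s)$, $0\le s\le\tau$, that falls at rate $\mu$ except at finitely many instants. At each such instant it jumps by $\Gamma v$ for some $v\ge0$ and pays $\sum_{i:v_i>0}K_i$. Let $K(z)$ be the total paid. A *cycle* is a schedule that ends where it began. For a cycle define

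$$\Phi(z)=\frac{K(z)}\tau+\frac1\tau\int_0^\tau h\cdot z(s)\,ds+\sum_j\sigma_j^2\,\sup_{y>0}\frac1{y^2\tau}\int_0^\tau R_j(y,z(s))\,ds,\tag{3}$$

and let $\Phi$ be the infimum of $\Phi(z)$ over all cycles. It is finite by (2).

**Theorem 1**

Fix a network as above. Multiply every $b_j$, $e_k$ and $K_k$ by $\omega^2$, and let $\underline V_\omega$ and $\overline V_\omega$ be the resulting values. Then, with $\Phi$ computed from the original data,

$$\lim_{\omega\to\infty}\frac{\underline V_\omega}{\omega}=\lim_{\omega\to\infty}\frac{\overline V_\omega}{\omega}=\Phi .$$

Up to the unit of money, this is the limit in which the holding costs tend to zero and everything else is fixed. The proof uses two lemmas. The first sharpens Kingman's bound [14] by half a step and follows his second moment argument. We write $|\cdot|$ for the $\ell_1$ norm and $\mathbf 1$ for the vector of ones.

**Lemma 1**

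Let $X_n$ be a random walk from $X_0=0$ whose i.i.d. steps have mean zero and variance $\sigma^2$. For $d>0$,

$$E\sup_{n\ge0}(X_n-dn)\le E\sup_{n\ge1}\big(X_n-d(n-\tfrac12)\big)^+\le\frac{\sigma^2}{2d}.$$

*Proof*

The first inequality is clear. Let $W_k=\max_{0\le n\le k}(X_n-dn)$ and $Z=W_k+\xi-d$, where $\xi$ is an independent step. Then $Z$ has the law of $\max_{1\le n\le k+1}(X_n-dn)$, and $Z^+$ has the law of $W_{k+1}\ge W_k$. Hence

$$E(Z^-)^2\le EZ^2-EW_k^2=\sigma^2+d^2-2d\,EW_k.$$

Also,

$$(Z+d/2)^+=Z+d/2+(Z^--d/2)^+\le Z+d/2+(Z^-)^2/(2d).$$

Taking expectations gives $E(Z+d/2)^+\le\sigma^2/(2d)$. Let $k\to\infty$. ∎

**Lemma 2**

For every $\eta>0$ there are finitely supported measures $\nu_j$ on $(0,\infty)$ with $\int y^2d\nu_j=\sigma_j^2$, and a number $\tau_0>0$, such that every schedule of length $\tau\ge\tau_0$ satisfies

$$K(z)+\int_0^\tau f(z(s))\,ds\ge(\Phi-2\eta)\tau,\qquad\text{where } f(x)=h\cdot x+\sum_j\int R_j(y,x)\,d\nu_j(y).\tag{4}$$

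*Proof*

Any stock $x$ can be joined to any stock $x'$ by a schedule. Take the least $s\ge1$ with $s\Gamma^{-1}\mu\ge\Gamma^{-1}x$, order $v=\Gamma^{-1}(x'+s\mu-x)\ge0$, and wait for time $s$. The length, stock and fixed cost of this join are bounded when $x$ and $x'$ are bounded.

Let $Y$ consist of the points $\varepsilon(1+\varepsilon)^k$, $k\ge0$, up to the first that exceeds $1/\varepsilon$. Let $\Phi_Y(z)$ be (3) with each supremum restricted to $Y$. Consider the cycle $z+\varepsilon\mathbf 1$. By (2), shocks $y\le\varepsilon$ contribute nothing to its suprema, and shocks $y\ge1/\varepsilon$ contribute $O(\varepsilon)$. Rounding the other shocks up to $Y$ gives

$$\Phi\le(1+\varepsilon)^2\Phi_Y(z)+O(\varepsilon),$$

uniformly in $z$. Fix $\varepsilon$ so small that $\Phi_Y(z)\ge\gamma:=\Phi-\eta$ for every cycle.

Now $\Phi_Y(z)$ is the largest coordinate of a finite vector of time averages, with one coordinate for each choice of points $y_j\in Y$. As $z$ ranges over cycles, the closure of the set of these vectors is convex, because we can repeat two cycles many times each and join them in both directions. This closure misses the open set on which all coordinates are below $\gamma$.

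A separating hyperplane therefore gives a probability $P$ on the choices $(y_j)$ under which the mean coordinate is at least $\gamma$ for every cycle. Put $\nu_j\{y\}=\sigma_j^2P(y_j=y)/y^2$. The left side of (4) is then at least $\gamma\tau$ for every cycle.

Finally consider any schedule. We may assume that $\gamma>0$ and that the left side of (4) is at most $\gamma\tau$. For $0<\delta<1/2$, its first and last $\delta\tau$ time units each contain an instant at which $h\cdot z\le\gamma/\delta$. Close the part between these instants into a cycle by a join. This shows that the left side of (4) is at least $\gamma(1-2\delta)\tau-C_\delta$, where $C_\delta$ does not depend on the schedule. Choose $\delta$ small and then $\tau_0$ large. ∎

*Proof of Theorem 1: the lower bound*

Fix $\eta$ and take $\nu_j$, $f$ and $\tau_0$ from Lemma 2. Constants $C$ may depend on these, but not on $\omega$ or on the policy. Let

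$$D_j(t)=d_j+\omega Y_j(t),$$

where $Y_j(t)$ equals $y>0$ with probability $c_j\nu_j\{y\}/\omega^2$ and is zero otherwise. The variance is $c_j\sigma_j^2-c_j^2(\int y\,d\nu_j)^2/\omega^2$. For large $\omega$ we can therefore match both moments with $1\le c_j\le2$ and $0\le d_j=\mu_j-O(1/\omega)$. This law belongs to $\mathcal F$, and $E|D(t)-\mu|\le C/\omega$.

Take any policy whose cost under this law is at most $(\Phi+1)\omega$; other policies need no argument. Let $n=\lceil\tau_0\omega\rceil$, which exceeds $T$ for large $\omega$. Since the average holding cost is finite, there is a sequence of multiples $N$ of $n$, tending to infinity, along which $E\sum_{t=N}^{N+T}|I(t)|$ is bounded. Write $\langle\cdot\rangle$ for the expected average over the first $N$ periods, and omit terms that vanish along this sequence.

*Step 1: departures from deterministic operation are small.* Backlog and emergency activity have unit costs of order $\omega^2$, so their average volumes are at most $C/\omega$. Let $x(t)$ be stock on hand plus work in process, the latter counted as the item it will yield. Let $v(t)$ be the regular starts. Deliveries equal $D(t)+B(t-1)-B(t)$, and so

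$$x(t)=x(t-1)+\Gamma v(t)-\mu+r(t),\qquad\langle|r|\rangle\le C/\omega.\tag{5}$$

The regular starts of item $i$ up to period $t$ are at most $I_i(t+L_i)$ plus the quantity of $i$ delivered or consumed up to period $t+L_i$. Iterating this down the acyclic bill of materials from $t=N$ involves only periods up to $N+T$. It gives $\langle|v|\rangle\le C$, and hence $\langle|x-I|\rangle\le C$.

*Step 2: each shock costs at least (1).* Call a shock $Y_j(t)=y>0$ *isolated* if no other shock occurs in periods $t,\dots,t+T-1$. These windows are disjoint for distinct isolated shocks.

The activities actually started in such a window, together with the cumulative deliveries of $j$ truncated at $\omega y$, are feasible for $R_j(\omega y,x(t-1))$. Indeed, that program receives all earlier work in process at once and makes no other deliveries. The premium and backlog costs in the window are therefore at least

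$$\omega^2R_j(\omega y,x(t-1))=\omega^3R_j(y,x(t-1)/\omega).$$

Given the history through $t-1$, this isolated shock has probability at least $(1-C/\omega^2)\nu_j\{y\}/\omega^2$. Put $k(t)=\sum_{i:v_i(t)>0}K_i$. Adding holding and fixed costs, and using (2) and Step 1, we obtain

$$c(\pi,F)/\omega\ge\omega\langle k\rangle+\langle f(x/\omega)\rangle-C/\omega.\tag{6}$$

*Step 3: comparison with a schedule.* Cut time into blocks of $n$ periods. For the block following period $t_0$, let $\Pi=|\mu|+\sum_{t_0<t\le t_0+n}|r(t)|$ and

$$\zeta(s)=x(t_0)+\Pi\mathbf 1+\sum_{t_0<t\le t_0+s}\Gamma v(t)-s\mu,\qquad0\le s\le n.$$

By (5), $0\le\zeta(s)-x(t_0+\lfloor s\rfloor)\le2\Pi\mathbf 1$. Thus $s\mapsto\zeta(\omega s)/\omega$ is a schedule of length $n/\omega\ge\tau_0$. Since $f$ is Lipschitz, (4) gives

$$\frac1n\sum_{t_0<t\le t_0+n}\big\{\omega k(t)+f(x(t-1)/\omega)\big\}\ge\Phi-2\eta-C\Pi/\omega .$$

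By (5), the expected average of $\Pi$ over blocks is at most $|\mu|+Cn/\omega\le C$. Together with (6), this yields $\underline V_\omega/\omega\ge\Phi-2\eta-C/\omega$. Let $\omega\to\infty$ and then $\eta\to0$.

*Proof of Theorem 1: the upper bound*

Fix a cycle $z$ with $\Phi(z)<\infty$ and extend it periodically. Let $\kappa_j$ be its $j$th supremum in (3). Fix $0<\varepsilon<1$, and call a demand *large* if it exceeds $\varepsilon\omega$. Constants $C$ may now depend on $z$, and constants $C_\varepsilon$ also on $\varepsilon$. Neither depends on $\omega$ or $F$. Uniformly over $\mathcal F$,

$$P(D_j>\varepsilon\omega)\le C_\varepsilon/\omega^2,\qquad E[D_j;\,D_j>\varepsilon\omega]\le C_\varepsilon/\omega.\tag{7}$$

The policy has three parts. Running them together adds their linear costs and can only save set-ups.

*Part 1: the cycle.* Put $\zeta(s)=\omega z((1-\varepsilon^2)s/\omega)$. Let $o_i\le T$ be the longest total lead time on a path going downstream from $i$, including $i$ itself. For a jump of $\zeta$ by $\Gamma v$ at instant $s$, start $v_i$ units of activity $i$ in period $\lceil s\rceil-o_i$. Pass $(1-\varepsilon^2)\mu$ to Part 2 in every period.

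We have $o_i\ge L_i$, and $o_i-L_i\ge o_{i'}$ whenever $i$ is an input of $i'$. The stock of $i$ in period $t$ is therefore at least $\zeta_i(t+o_i-L_i)\ge0$. The stock is always $O(\omega)$, and it equals $\zeta(t)$ unless $\zeta$ jumps in $(t,t+T]$. Add a permanent stock $\varepsilon\omega\mathbf 1$. The cost of this part is at most $\omega$ times the first two terms of (3), plus $C\varepsilon\omega+C$.

Let $w(t)\ge\varepsilon\omega\mathbf 1$ be the coordinatewise minimum of this planned stock over periods $t,\dots,t+T$. For large $\omega$ we have $w(t)\ge\zeta(s)$ for all $s\in[t,t+1)$, unless $\zeta$ jumps in $(t,t+2T]$. Such periods have frequency at most $C/\omega$, and in them (2) gives $R_j(y,w(t))\le C_\varepsilon y^2/\omega$. By homogeneity of $R_j$, for every $y$,

$$\limsup_{N\to\infty}\frac1N\sum_{t\le N}R_j(y,w(t))\le\Big(\frac{\kappa_j}\omega+\frac{C_\varepsilon}{\omega^2}\Big)y^2.\tag{8}$$

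*Part 2: demands that are not large.* For product $j$, let $X(t)$ be the total of these demands up to period $t$, less $(1-\varepsilon^2)\mu_jt$. Put $X(t)=0$ for $t\le0$, and let $X^*$ be the running maximum. Begin with $T\varepsilon\omega$ units, and make $\varepsilon\omega$ units to order whenever $\lceil X^*/(\varepsilon\omega)\rceil$ increases.

After serving these demands at once, the stock is at least $T\varepsilon\omega+X(t-T)-X(t)\ge0$ and at most $(T+1)\varepsilon\omega+X^*(t)-X(t)$. By (7), for large $\omega$ the drift of $X$ lies between $\varepsilon^2\mu_j/2$ and $\varepsilon^2\mu_j$. Its steps have variance at most $\mu_j^2+\sigma_j^2$. Lemma 1, applied to the reversed walk, gives $E[X^*(t)-X(t)]\le C_\varepsilon$. Orders therefore have frequency at most $\varepsilon\mu_j/\omega$, and this part costs at most $C\varepsilon\omega+C_\varepsilon$.

*Part 3: large demands.* Suppose that $D_j(t)=y$ is large. If there is another large demand in periods $t-T,\dots,t$, make $y$ to order. By independence and (7), the resulting backlog costs at most $C_\varepsilon/\omega$ per period.

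Otherwise borrow $w(t)$ from Part 1 and follow an optimal solution of $R_j(y,w(t))$. Choose a vertex solution that has the least total activity among optimal solutions. Its size is at most $C(y+\omega)$, and it starts no activity that finishes after the window.

It also leaves at most $w(t)$ in stock. If it left more of some item, that item's stock would be positive from its last arrival onwards, and the last batch could be reduced. We can therefore make to order the undelivered demand and the missing part of $w(t)$. The loan is then repaid exactly in period $t+T$, before another loan can be made.

By (7), the extra holding and fixed costs of Part 3 are at most $C_\varepsilon$ per period. By (8), and domination through (2), the premium and backlog costs of the responses that use a loan are at most

$$\sum_j(\omega\kappa_j+C_\varepsilon)\,E[D_j^2;\,D_j>\varepsilon\omega]\le\sum_j\frac{(\omega\kappa_j+C_\varepsilon)\,\sigma_j^2}{(1-\mu_j/(\varepsilon\omega))^2}.$$

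Adding the three parts gives $\overline V_\omega\le\omega(\Phi(z)+C\varepsilon)+C_\varepsilon$ for large $\omega$. Divide by $\omega$, let $\omega\to\infty$ and then $\varepsilon\to0$, and take the infimum over $z$. ∎

## THE CASE OF NO FIXED COSTS

Without fixed costs, a cycle can be replaced by a single vector of safety stocks.

**Proposition 1**

If all fixed costs are zero, $\Phi$ is the value of the convex program

$$\min_{z\ge0}\Big\{h\cdot z+\sum_j\sigma_j^2\sup_{y>0}\frac{R_j(y,z)}{y^2}\Big\}.\tag{9}$$

Suppose further that there are no emergency activities, each input is used one for one, lead times are positive, and any two items are joined by at most one directed path. For $i$ equal to or upstream of $j$, let $T_{ij}$ and $Z_{ij}$ be the total lead time and the total of $z$ on the path from $i$ to $j$, ends included. Put $A_j(t)=\min\{Z_{ij}:T_{ij}>t\}$. Then (9) becomes

$$\min_{z\ge0,\ a>0}\ h\cdot z+\sum_j\frac{b_j\sigma_j^2}{2a_j}\quad\text{subject to}\quad\sum_{t=0}^{n-1}A_j(t)\ge\frac{a_jn^2}2\quad\text{for all } j \text{ and } 1\le n\le\max_iT_{ij}.\tag{10}$$

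*Proof*

The objective in (9) is convex, lower semicontinuous and coercive, so its minimum is attained. By Jensen's inequality, every cycle costs at least the objective at its mean stock. Conversely, the cycle $z+(\tau-s)\mu$ costs at most the objective at $z$ plus $\tau h\cdot\mu/2$, and $\tau$ is arbitrary.

In the special case, the items upstream of $j$ form a tree. The largest supply of an item by period $t$ is its own stock plus, once its lead time has elapsed, the smallest supply of its inputs one lead time earlier. For a purchased item the latter supply is unlimited. Unrolling this recursion gives $A_j(t)$, with $\min\emptyset=\infty$. Starting everything as early as possible delivers $\min\{y,A_j(t)\}$ by period $t$, for all $t$ at once. Since $A_j$ is non-decreasing,

$$R_j(y,z)=b_j\sum_t(y-A_j(t))^+=b_j\max_{n\ge0}\Big\{ny-\sum_{t<n}A_j(t)\Big\}.$$

Now use $\sup_{y>0}(ny-c)/y^2=n^2/(4c)$. ∎

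Each $A_j(t)$ is a minimum of linear functions, so the constraints of (10) can be written as linear inequalities. The program covers assembly, distribution and assemble-to-order systems with unit usage.

**Example 1**

A warehouse with lead time $L_0$ and holding cost $h_0$ supplies $n$ identical retailers with lead time $L$ and holding cost $h$. Put $T=L+L_0$. By symmetry, the constraints reduce to $z\ge aL/2$ and $Tz+L_0z_0\ge aT^2/2$. Hence

$$\Phi=\sigma\big[nb\,\min\{nhT,\ nhL+h_0T\}\big]^{1/2}.$$

Safety stock at the warehouse strictly lowers $\Phi$ if and only if $h_0T<nhL_0$.

Program (9) remains useful when there are fixed costs. Let $\Phi_\sigma$ be its value. Let $\Phi_K$ be the deterministic lot sizing optimum, that is, the infimum of the first two terms of (3).

**Proposition 2**

For every network of Theorem 1,

$$(\Phi_K^2+\Phi_\sigma^2)^{1/2}\le\Phi\le\Phi_K+\Phi_\sigma .$$

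*Proof*

For the upper bound, add a solution of (9) to a nearly optimal deterministic cycle. For the lower bound, let $x_1,x_2,x_3$ be the three terms of (3) for any cycle. Replacing $z(s)$ by $cz(s/c)$ changes them to $x_1/c$, $cx_2$ and $x_3/c$. Optimizing over $c$ gives $\Phi_K^2\le4x_1x_2$ and $\Phi_\sigma^2\le4x_2x_3$. The sum of these bounds is at most $(x_1+x_2+x_3)^2$. ∎

Thus choosing lot sizes and safety stocks separately loses at most a factor $\sqrt2$ in the limit. Theorem 3 will show that the lower bound is an equality for a single item.

## THE SERIAL CASE

Stage 1 faces demand, stage $i$ draws one for one on stage $i+1$, and stage $N$ buys outside. Lead times are positive, and there are no fixed costs or emergency activities. Put $T_i=L_1+\dots+L_i$, $T_0=0$, $T=T_N$, $h=h_1$ and $\alpha=h/(h+b)$.

Let $H$ be the lower convex hull, on $[0,T]$, of the points

$$(T_0,h_1),\ (T_1,h_2),\ \dots,\ (T_{N-1},h_N),\ (T_N,0).$$

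It decreases from $h$ to $0$. Let $A=\int_0^TH(t)\,dt$, and let $0=t_0<\dots<t_m=T$ be the vertices of $H$. For $k=1,\dots,m$, the stage $i$ with $T_{i-1}=t_{k-1}$ is the $k$th *stocking stage*.

**Theorem 2**

Let $\rho=1$ if the $t_k$ are equally spaced, and $\rho=\min\{\sqrt2,\,1+2\alpha^{1/4}\}$ otherwise. If $b/h\ge(\sigma/\mu)^2$, then

$$(1-\alpha)^{1/2}\,\sigma(2bA)^{1/2}\le\underline V\le\overline V\le\rho\,(1-\alpha)^{-1/2}\,\sigma(2bA)^{1/2}.\tag{11}$$

The upper bound is guaranteed by one of the base-stock rules (13) and (14) below. For all values of the data, $\Phi=\sigma(2bA)^{1/2}$.

Unequal spacing requires one more lemma.

**Lemma 3**

Let $X_n$ be as in Lemma 1, and let $a>0$. Let $0\le s_1\le\dots\le s_T$ satisfy $\sum_n(y-s_n)^+\le y^2/(2a)$ for all $y$. For $d,\delta>0$,

$$E\max_{1\le n\le T}(X_n-s_n-dn-\delta)^+\le\frac{\sigma^2}{2a}+\frac{\sigma^4}{4d^2\delta}.$$

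*Proof*

Let $\xi_n$ be the steps, and let $\tau$ be the first $n$ with $X_n-dn>\delta$. Lemma 1 and Markov's inequality give $P(\tau\le T)\le\sigma^2/(2d\delta)$.

Terms with $n<\tau$ vanish. On $\{\tau\le T\}$ we have $X_\tau-d\tau-\delta\le\xi_\tau$, so every remaining term is at most $(\xi_\tau-s_\tau)^++W$, where $W=\sup_{k\ge0}(X_{\tau+k}-X_\tau-dk)$. The first summand contributes at most $\sum_nE(\xi_n-s_n)^+\le\sigma^2/(2a)$. By the strong Markov property and Lemma 1, the second contributes at most $P(\tau\le T)\,\sigma^2/(2d)$. ∎

*Proof of Theorem 2: the upper bound*

Let the stages that are not stocking stages pass on everything they receive. Give the $k$th stocking stage the echelon base-stock level $\mu t_k+S_k$, where $0=S_0\le S_1\le\dots\le S_m$.

Let $I_k$ and $B_k$ be its steady state stock and backlog, with $B_{m+1}=0$. The usual base-stock recursion is

$$I_k-B_k=S_k-S_{k-1}-(X_{t_k}-X_{t_{k-1}})-B_{k+1},$$

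where $X$ is the walk of centred demands read backwards in time. Hence $B_1=\max_{k\ge1}(X_{t_k}-S_k)^+$.

Put $\Delta_k=H(t_{k-1})-H(t_k)>0$. Taking expectations in the recursion and summing by parts, the cost $\sum_kH(t_{k-1})EI_k+bEB_1$ equals

$$\sum_k\Delta_kS_k+(b+h)EB_1-\sum_{k\ge2}\Delta_{k-1}EB_k\ \le\ \sum_k\Delta_kS_k+(b+h)EB_1.\tag{12}$$

Note that $\sum_k\Delta_k=h$ and $\sum_k\Delta_k(t_{k-1}+t_k)/2=A$. In particular, $\sum_k\Delta_kt_k\le2A$.

For the first rule, let $\ell$ be the greatest common divisor of $t_1,\dots,t_m$, and put $A'=\sum_k\Delta_k(t_k-\ell/2)$. Set

$$S_k=a\,(t_k-\ell/2),\qquad a=\sigma\Big[\frac{b+h}{2A'}\Big]^{1/2}.\tag{13}$$

Lemma 1, applied to the walk observed every $\ell$ steps, gives $EB_1\le\sigma^2/(2a)$. So (12) is at most $\sigma[2(b+h)A']^{1/2}$. We always have $A'\le2A$, and $A'=A$ under equal spacing.

For the second rule, set

$$S_k=a\,\frac{t_{k-1}+t_k}2+dt_k+\delta,\qquad a=\sigma\Big[\frac{b+h}{2A}\Big]^{1/2},\quad d=\alpha^{1/4}a,\quad\delta=\frac{\sigma^2}{2d\,\alpha^{1/2}}.\tag{14}$$

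Let $s_n=a(t_{k-1}+t_k)/2$ for $t_{k-1}<n\le t_k$. Jensen's inequality on each interval gives

$$\sum_n(y-s_n)^+\le\int_0^T(y-at)^+dt\le\frac{y^2}{2a}.$$

By Lemma 3, (12) is at most

$$aA+2dA+h\delta+(b+h)\Big(\frac{\sigma^2}{2a}+\frac{\sigma^4}{4d^2\delta}\Big)=(1+2\alpha^{1/4})\,\sigma[2(b+h)A]^{1/2}.$$

Since $b+h=b/(1-\alpha)$, the upper bound follows.

*Proof of Theorem 2: the lower bound*

We price the stocks with a martingale, a standard device in stochastic duality [15]. For $1\le n\le T$ put

$$\eta_n=H(n-1)-H(n),\qquad p_n=\frac{\eta_n}{b+H(n-1)},\qquad o_n=\frac{p_n}{1-p_n}=\frac{\eta_n}{b+H(n)}.$$

For $U$ uniform on $[0,1]$, define

$$\chi_n(U)=\frac{1_{\{U\le p_n\}}-p_n}{1-p_n},\qquad Z=\sum_n\chi_n.$$

The $\chi_n$ have mean zero and $E\chi_n\chi_{n'}=\min(o_n,o_{n'})$. The $\eta_n$ are non-increasing, so

$$EZ^2=\sum_{n,n'}\min(o_n,o_{n'})\ge\frac{\sum_n(2n-1)\eta_n}{b+h}=\frac{2A}{b+h}.\tag{15}$$

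Let $D(t)=\mu+\sigma Z(U_t)/(EZ^2)^{1/2}$, with independent uniform $U_t$. We have $Z\ge-\sum o_n$, $EZ^2\ge\sum o_n$ and $\sum o_n\le h/b$. Hence $D(t)\ge\mu-\sigma(h/b)^{1/2}\ge0$, and this law belongs to $\mathcal F$. We may let the policy observe $U_t$ in period $t$.

Fix $t>T$ and a policy with finite cost. Define $\lambda_T=0$ and

$$\lambda_{n-1}=\lambda_n+(b-\lambda_n)\,\chi_n(U_{t-n+1}).$$

Then $\lambda_T,\dots,\lambda_0$ is a martingale, and $\lambda_n$ is known in period $t-n$. By induction, $\lambda_n$ equals either $b$ or $-H(n)$.

Let $P_i$ be the cumulative quantity started by stage $i$ up to period $t-T_i$, counting the initial contents of stages $1,\dots,i$. Let $P_0$ and $D^\Sigma$ be the cumulative deliveries and demand up to period $t$. The stock at stage $i$ in period $t-T_{i-1}$ is $P_i-P_{i-1}$, and $B(t)=D^\Sigma-P_0$. In particular, the $P_i$ are integrable. Since $h_i\ge-\lambda_{T_{i-1}}$ and $b\ge\lambda_0$,

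$$\sum_{i=1}^Nh_i(P_i-P_{i-1})+bB(t)\ \ge\ \lambda_0D^\Sigma+\sum_{i=1}^N(\lambda_{T_i}-\lambda_{T_{i-1}})P_i .$$

The last sum has mean zero, because $P_i$ is known in period $t-T_i$. Since $E(b-\lambda_n)=b$,

$$E\lambda_0D^\Sigma=\sum_nE\big[(\lambda_{n-1}-\lambda_n)D(t-n+1)\big]=b\sigma(EZ^2)^{1/2}.$$

Averaging over $t$ and using (15) gives the lower bound in (11).

Finally, when $b$ is replaced by $\omega^2b$, Scarf's condition holds for large $\omega$ and $\alpha\to0$. Theorem 1 then identifies $\Phi$. ∎

**Remark 1**

To leading order, the echelon safety stock in (14) is $a$ times the midpoint of the interval $[t_{k-1},t_k]$. It grows linearly along the chain, whereas applying Scarf's rule to each cumulative lead time would give square roots.

**Example 2**

Take three stages with unit lead times, holding costs $(7,3,1)$, $b=693$, $\mu=100$ and $\sigma=30$. All three are stocking stages, $A=7.5$ and $\alpha=0.01$. Rule (13) gives echelon safety stocks of about $102$, $307$ and $512$, and

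$$3043\le\underline V\le\overline V\le3075.$$

Splitting the chain into single-stage problems and adding their Scarf bounds gives about $3619$ at best.

## THE $(s,S)$ CASE

Consider one item with lead time $L\ge1$, fixed cost $K$ and no emergency activity. With our timing, $L=1$ is the repeated newsboy problem with carry-over. Put

$$\alpha=\frac h{h+b},\quad\hat h=\frac{hb}{h+b},\quad\theta=\frac{\mu^2+\sigma^2}{\mu},\quad C^*=[2K\mu\hat h+hbL\sigma^2]^{1/2},\quad Q=\frac{C^*}{\hat h}.$$

The quantity $C^*$ is Gallego's bound [4] for $(Q,r)$ policies, whose inventory position is uniformly distributed. Under an $(s,S)$ policy the law of the position depends on the unknown distribution. We control this dependence and prove a lower bound for all policies. The rule is to order up to $S$ whenever the inventory position is below $s$, where

$$s=\mu L-\alpha Q+\theta,\qquad S=s+Q.\tag{16}$$

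**Theorem 3**

Rule (16) costs at most $C^*+\frac32h\theta$ for every $F\in\mathcal F$. If $b/h\ge(\sigma/\mu)^2$, there is a two-point law in $\mathcal F$, not depending on $K$, under which every policy costs at least

$$[2K\mu\hat h+(1-\alpha)hbL\sigma^2]^{1/2}-h\theta.\tag{17}$$

Consequently, for all values of the data, $\Phi=[2K\mu h+hbL\sigma^2]^{1/2}$, and (16) is asymptotically minimax in the limit of Theorem 1.

*Proof*

Let $\Sigma_n$ be the demand in $n$ periods. An inventory position $y$ leads, $L$ periods later, to the expected cost

$$G(y)=E[h(y-\Sigma_L)^++b(\Sigma_L-y)^+],$$

or to more if deliveries are withheld. Let $g(y)=h(y-\mu L)^++b(\mu L-y)^+$. Then $G\ge g$ and $\int(G-g)\,dy=(h+b)L\sigma^2/2$. With $r=\mu L-\alpha Q$ we have $\int_r^{r+Q}g=\hat hQ^2/2$. This gives the bound of [4]:

$$\frac1Q\Big[K\mu+\int_r^{r+Q}G(y)\,dy\Big]\le C^*.\tag{18}$$

For $x\ge0$, let $M(x)$ be the expected number of $n\ge0$ with $\Sigma_n\le x$. Lorden [16] showed that the mean overshoot of any level is at most $ED^2/ED=\theta$. With Wald's identity this gives

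$$x\le\mu M(x)\le x+\theta.\tag{19}$$

Under (16), orders have frequency $1/M(Q)\le\mu/Q$. The long-run position $Y$ satisfies $P(S-Y\le x)=M(x)/M(Q)$ for $0\le x\le Q$. By (19), $P(Y<y)\le(y-r)/(Q+\theta)$ for $r\le y\le r+Q$. So $Y$ is stochastically larger than a uniform variable on $[r,r+Q]$.

Let $\tau$ be the first $n$ with $\Sigma_n>Q$. Taking expectations in

$$\Sigma_\tau^2=\sum_{n<\tau}\{2\Sigma_nD(n+1)+D(n+1)^2\}$$

gives $E\Sigma_\tau^2=E\Sigma_\tau\,\{2E(S-Y)+\theta\}$. Since $\Sigma_\tau\ge Q$, it follows that

$$EY\le S-\frac{Q-\theta}2=r+\frac Q2+\frac{3\theta}2.$$

The function $G(y)-hy$ is non-increasing. Therefore $EG(Y)\le Q^{-1}\int_r^{r+Q}G+\frac32h\theta$, and (18) proves the upper bound.

For the lower bound, put $o=(1-\alpha)^{-1/L}-1$, so that $\alpha/L\le o\le h/b$. Let demand equal $\mu-\sigma o^{1/2}\ge0$ with probability $1/(1+o)$, and $\mu+\sigma o^{-1/2}$ otherwise. This law belongs to $\mathcal F$.

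All $L$ demands are low with probability $1-\alpha$. Bound the cost from below by $h(y-\Sigma_L)$ on that event and by $b(\Sigma_L-y)$ off it. The terms in $y$ cancel, leaving

$$G(y)\ge G_0:=bL\sigma o^{1/2},\qquad G_0^2\ge(1-\alpha)hbL\sigma^2 .$$

The set $\{G<u\}$ is thus empty for $u\le G_0$. For larger $u$ it lies in $\{g<u\}$, an interval of length $u/\hat h$. By (19), a position that is never replenished spends at most $(u/\hat h+\theta)/\mu$ periods there in expectation. Define $\gamma\ge G_0$ by

$$\int_{G_0}^\gamma(u/\hat h+\theta)\,du=K\mu .$$

From any starting position, the expected sum of $(\gamma-G)^+$ until the next order is then at most $K$. Apply this at the start and after each order. If $Y_t$ is the position after ordering in period $t$, every policy satisfies

$$E\sum_{t\le N}(\gamma-G(Y_t))\le K\,\big(1+E[\text{number of orders up to }N]\big).$$

Its average cost is therefore at least

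$$\gamma=[(G_0+\hat h\theta)^2+2K\mu\hat h]^{1/2}-\hat h\theta,$$

which is at least (17). The last assertion follows by multiplying $K$ and $b$ by $\omega^2$ and applying Theorem 1. ∎

**Example 3**

Let $\mu=10$, $\sigma=5$, $h=0.01$, $b=0.99$, $K=50$ and $L=20$. Then $(s,S)\simeq(209,598)$. The rule costs at most $4.05$ per period under every law in $\mathcal F$. Under the two-point law, no policy costs less than $3.72$.

**Example 4**

Add to the single-item model an emergency source with lead time $L'<L$ and premium $e$. Then $R(y,z)=\min\{bL,\,e+bL'\}(y-z)^+$. This has the same form as without the source, so

$$\Phi=\big[2K\mu h+h\sigma^2\min\{bL,\ e+bL'\}\big]^{1/2}.$$

This formula combines the recourse and fixed cost cases of [3] over an infinite horizon.

## CONCLUDING REMARKS

When holding costs are relatively small, the distribution free control of an uncapacitated supply network reduces to deterministic lot sizing plus the cost of a single shock. Without fixed costs, this turns safety stock placement into a convex program.

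We have not found the exact minimax cost at finite cost parameters. Theorem 1 is a limit for a fixed network and gives no rate, and Theorems 2 and 3 leave the stated gaps. With fixed costs, computing $\Phi$ includes the deterministic lot sizing problem of the network. All guarantees concern the worst case, so a planner who knows that demand is light-tailed may do much better. Capacities, random yields and correlation between products are not covered, and error bounds for general networks remain open.
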